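# The Optimal Distortion of Efficiently Computable Invariant Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-Lipschitz invariant embeddings allow Euclidean learning methods to be applied to data with symmetries. For most groups, however, the known embeddings with good distortion are too expensive to evaluate. We determine the best distortion that can be attained with a given amount of computation, up to lower order terms in the exponent. For weighted graphs on $n$ vertices and quasipolynomial time, the answer is $n^{2\pm o(1)}$, although embeddings with distortion $O(n\sqrt{\log n})$ exist. For general permutation groups on $N$ coordinates and time $\exp(N^{\delta+o(1)})$, with $0\le\delta<1$, the answer is $N^{1-\delta/2\pm o(1)}$. The upper bounds are explicit, deterministic and unconditional. The lower bounds apply to every architecture. They assume that learning with errors is hard: subexponentially hard for the first result, and nearly exponentially hard for the second.

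## 1. Introduction

Many types of data in machine learning have no preferred labeling. We model this by a group $G\le S_N$ that permutes the coordinates of $\mathbb R^N$, and we compare inputs by the orbit distance
$$d_G(x,y)=\min_{g\in G}\|x-gy\|,$$
where $\|\cdot\|$ is the Euclidean norm. The main example is a weighted graph on $n$ vertices, that is, a real symmetric $n\times n$ matrix. Here $N=n^2$, and $S_n$ permutes rows and columns simultaneously. A map $F:\mathbb R^N\to\mathbb R^M$ is an *invariant embedding with distortion $D$* if, after rescaling,
$$d_G(x,y)\le\|F(x)-F(y)\|\le D\,d_G(x,y)\qquad\text{for all }x,y. \tag{1}$$
The distortion controls what is lost when nearest neighbor search or clustering is run on the features $F(x)$ [CIM23].

Max filters [CIMP22] give such embeddings for every finite group, with distortion bounded by a power of $|G|$ [MQ22]. Evaluating a max filter requires optimizing over $G$, which for graphs is a quadratic assignment problem. Much sharper distortion bounds for particular actions appear in [BDMQV25]. Efficient embeddings are known when the action is close to that of a reflection group. Sorting handles multisets [BHS22, D+25], and Dym, Lu and Mizrachi [DLM25] handle the alternating group by appending a signed minimal gap to the sorted vector. Dym and Gortler [DG22] made efficient evaluation an explicit goal for general actions, but for weighted graphs their efficient invariants separate only generic orbits.

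Negative results have concerned the distance $d_G$ itself. Several distances between graphs are hard to compute or approximate [AKKV12, OWWZ14, BGP26], and orbit distances for torus actions are related to the closest vector problem [BDMWW24]. To our knowledge, no previous result identifies the distortion that an efficient embedding of weighted graphs can achieve.

### 1.1 Goals

Our first goal is to find the **optimal distortion of efficient embeddings of weighted graphs**. We take efficient to mean quasipolynomial time, because any embedding satisfying (1) decides graph isomorphism. Our second goal is to find the **trade-off between time and distortion** for general permutation groups.

### 1.2 Main Contributions

For every $G\le S_N$ and $1\le k\le N$, we construct an embedding with distortion $O(N\sqrt{(\log N)/k})$ that uses $4^kN^{O(1)}$ discrete canonical forms (Theorem 1). The construction extends the main idea of [DLM25], which is to multiply a discrete label by a weight that vanishes where the label is ambiguous.

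We then show that an embedding with smaller distortion would give an attack on learning with errors (Proposition 6). It follows that the exponent in our trade-off is optimal, already for abelian groups (Theorem 8). It also follows that no embedding of weighted graphs computable in time $\exp(n^{o(1)})$ has distortion $n^{2-\varepsilon}$, and that the graph distance cannot be approximated within this factor in this time (Theorem 9). The hardness assumptions are stated in Section 3.1.

## 2. Embeddings from Discrete Canonical Forms

The embedding of [DLM25] for the alternating group is $x\mapsto(\operatorname{sort}(x),Q(x))$. Here $Q(x)$ is the sign of the sorting permutation times the smallest gap between entries. The sign jumps at ties, but the gap vanishes there. In higher dimension they combine several sorting directions, so that some weight is nonzero whenever the points are distinct. Their second ansatz also averages over transpositions of nearly colliding points.

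We follow this plan for an arbitrary group. The label is the orbit of a rounded copy of $x$, and the directions are replaced by shifts of the rounding grid. Up to $2k$ near-ties are resolved in all possible ways, and a shift with more near-ties gets weight zero.

A *canonical form* assigns to each $z\in\mathbb Z^N$ a point of its $G$-orbit that depends only on the orbit. Given generators of $G$, one can be computed in time $\exp((\log N)^{O(1)})$ [Bab19], and in polynomial time if $G$ is abelian [BL83]. Throughout, $N\ge2$ and $L=\lceil\log_2(32N^2)\rceil$.

**Theorem 1.** *For every $G\le S_N$ and every integer $1\le k\le N$, there is an invariant embedding $F:\mathbb R^N\to\mathbb R^M$ with $M\le16^kN^{O(1)}$ and distortion at most*
$$420\,N\sqrt{L/k}.$$
*On rational inputs with $b$ bits per entry, $F$ can be evaluated to accuracy $2^{-b}$ using $4^kN^{O(1)}$ canonical forms and $16^k(Nb)^{O(1)}$ further time.*

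We prove the theorem in three steps. Write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. Given a vector $v$ and a partition of its index set, *pooling* replaces each block of entries by its Euclidean norm. Pooling preserves $\|v\|$, and it is $1$-Lipschitz by the reverse triangle inequality.

### 2.1 Construction at a Single Scale

For an integer $h\ge1$, define a soft rounding map $\psi_h:\mathbb R\to\ell^2(\mathbb Z)$ by
$$\psi_h(z+\tau)=\cos(\alpha)\,e_{z-1}+\sin(\alpha)\,e_z,\qquad \alpha=\tfrac\pi2\min\{h\tau,1\},$$
for $z\in\mathbb Z$ and $0\le\tau<1$. This is a continuous curve of nonnegative unit vectors. It has speed $\pi h/2$ on $(0,1/h)+\mathbb Z$, and elsewhere it rests at a basis vector. Moreover,
$$\psi_h(t)_z\ne0\quad\Longrightarrow\quad z<t<z+2. \tag{2}$$

**Lemma 2.** *There is a $G$-invariant map $\Phi$ from $\mathbb R^N$ to nonnegative vectors with at most $5N4^k$ nonzero entries, with the following properties.*

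1. *$\Phi$ is $12\sqrt{N/k}$-Lipschitz, and $\|\Phi(u)\|\le1$.*
2. *If $|u_a-u_b|\in[3,9]$ for some $a,b$, then $\|\Phi(u)\|^2\ge1/2$. If no such difference lies in $(2,10)$, then $\Phi(u)=0$.*
3. *If the supports of $\Phi(u)$ and $\Phi(u')$ meet, then $\|u-gu'\|_\infty<2$ for some $g\in G$.*

*Proof.* Set $h=\lceil4N/k\rceil$, so that $4\le h\le5N/k$. For each shift $\sigma\in\{0,\dots,h-1\}$, let $I_\sigma=[\sigma/h,(\sigma+1)/h]+\mathbb Z$ and $\beta_\sigma(t)=\operatorname{clip}(1-h\operatorname{dist}(t,I_\sigma))$. Define
$$n_\sigma(u)=\sum_{i=1}^N\beta_\sigma(u_i)^2,\qquad w_\sigma(u)=\operatorname{clip}\Big(2-\frac{n_\sigma(u)}k\Big),\qquad \Psi_\sigma(u)=\bigotimes_{i=1}^N\psi_h\Big(u_i-\frac\sigma h\Big).$$
Let $\varphi(u)=h^{-1/2}(w_\sigma(u)\Psi_\sigma(u))_\sigma$. Its entries are indexed by pairs $(\sigma,z)$ with $z\in\mathbb Z^N$.

**Norm and support.** For every $t$ we have $\sum_\sigma\beta_\sigma(t)^2\le2$. Hence $\sum_\sigma n_\sigma\le2N\le hk/2$, and at least half of the shifts have $w_\sigma=1$. Thus $1/2\le\|\varphi(u)\|^2\le1$. If $w_\sigma(u)>0$, then fewer than $2k$ entries of $u$ lie in $I_\sigma$, so $\Psi_\sigma(u)$ has at most $4^k$ nonzero entries.

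**Lipschitz bound.** The map $\varphi$ is locally Lipschitz, so it suffices to bound its derivative $\partial_v$ almost everywhere. Since $\psi_h'\perp\psi_h$,
$$\|\partial_v\Psi_\sigma\|^2=\frac{\pi^2h^2}4\sum_{i:\,u_i\in I_\sigma}v_i^2.$$
Let $E_\sigma$ be the sum of $v_i^2$ over the indices with $u_i\in I_{\sigma-1}\cup I_{\sigma+1}$, with subscripts taken modulo $h$. By Cauchy–Schwarz, $|\partial_vn_\sigma|^2\le4h^2n_\sigma E_\sigma$. Since $w_\sigma$ vanishes where $n_\sigma\ge2k$, we get $|\partial_vw_\sigma|^2\le8h^2E_\sigma/k$. Now $\sum_\sigma E_\sigma=2\|v\|^2$ and $\partial_v\Psi_\sigma\perp\Psi_\sigma$. Therefore
$$\|\partial_v\varphi\|^2\le\Big(\frac{16}k+\frac{\pi^2}4\Big)h\|v\|^2\le\frac{100N}k\|v\|^2.$$

**Invariance.** Permuting $u$ leaves each $w_\sigma$ unchanged and permutes the indices $z$ in the same way. Pool $\varphi$ over the blocks $\{\sigma\}\times O$, where $O$ ranges over the $G$-orbits in $\mathbb Z^N$. The result is $G$-invariant. Define $\Phi$ by multiplying it by
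$$\max_{a,b}\ \operatorname{clip}\big(1-\operatorname{dist}(|u_a-u_b|,[3,9])\big).$$
This factor is permutation invariant and $\sqrt2$-Lipschitz, which gives properties 1 and 2.

For property 3, a common index gives $z$ and $g$ such that $\Psi_\sigma(u)_z$ and $\Psi_\sigma(gu')_z$ are both nonzero. Now apply (2) in each coordinate. $\square$

*Remark.* The vector $\varphi(u)$ is the square root of an unnormalized distribution on roundings of $u$. Square roots of densities were used to embed flat tori in [HR13, ART20]. Permutation-symmetric rounding that avoids crowded shifts appears in the work of Braverman and Minzer on tilings [BM21].

### 2.2 Combining All Scales

Using $2^j\Phi(2^{-j}x)$ for every $j\in\mathbb Z$ would charge a perturbation of $x$ to many scales at once. We therefore first split $x$ into pieces that are essentially orthogonal.

Let $\rho_i=i-(N+1)/2$, and let $K$ be the convex hull of the permutations of $\rho$. Let $\Pi_t$ be the Euclidean projection onto $tK$. Up to normalization, this is the soft rank of [BTBD20]. The following lemma is proved in Appendix A.

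**Lemma 3.** *For $t>0$, the map $\Pi_t$ commutes with permutations, is computable in polynomial time, and satisfies $\|\Pi_tx\|_\infty\le t(N-1)/2$. Moreover:*

1. *For all $a,b$, we have $\min\{|x_a-x_b|,t\}\le|(\Pi_tx)_a-(\Pi_tx)_b|\le|x_a-x_b|$.*
2. *If $(t_j)_{j\in\mathbb Z}$ is positive and increasing, and $R_j=\Pi_{t_{j+1}}-\Pi_{t_j}$, then $\sum_j\|R_jx-R_jy\|^2\le\|x-y\|^2$.*

For $j\in\mathbb Z$, define
$$u^j(x)=2^{-j}\big(\Pi_{2^{j+4}}x-\Pi_{2^{j+4-L}}x\big).$$
The second term contributes at most $1/2$ to each entry. So Lemma 3(1) gives
$$\min\{2^{-j}|x_a-x_b|,16\}-1\le|u^j(x)_a-u^j(x)_b|\le2^{-j}|x_a-x_b|+1. \tag{3}$$
Applying Lemma 3(2) to each residue class of $j$ modulo $L$ gives
$$\sum_j4^j\|u^j(x)-u^j(y)\|^2\le L\|x-y\|^2. \tag{4}$$

Let $\operatorname{gap}_i(x)$, for $1\le i<N$, be the differences between consecutive entries of $\operatorname{sort}(x)$. Call $j$ *active* for $x$ if some gap lies in $(2^j/N,\,11\cdot2^j)$. There are at most $NL$ active scales. If $\Phi(u^j(x))\ne0$, then Lemma 2(2) and (3) give $a,b$ with $2^j<|x_a-x_b|<11\cdot2^j$, and so $j$ is active.

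To store all scales in finitely many coordinates, we fold them modulo $L$, as in [Ass83]. We keep the active scales apart using the counter
$$\nu_j(x)=2\sum_{i=1}^{N-1}\operatorname{clip}\Big(\frac{\operatorname{gap}_i(x)}{11N2^j}-1\Big)\in[0,2N].$$
Define
$$H_j(x)=2^j\,\psi_1(\nu_j(x))\otimes\Phi(u^j(x)).$$
Let $H(x)$ be obtained from $(H_j(x))_{j\in\mathbb Z}$ by pooling corresponding entries over each residue class of $j$ modulo $L$. The map $H$ is $G$-invariant.

**Proposition 4.** *Set $\Lambda=13\sqrt{NL/k}$ and $F_0(x)=(\Lambda\operatorname{sort}(x),H(x))$. Then for all $x,y$,*
$$\frac{d_G(x,y)}{13\sqrt N}\le\|F_0(x)-F_0(y)\|\le\sqrt2\,\Lambda\,d_G(x,y).$$

*Proof.* **Upper bound.** Sorting is $1$-Lipschitz, and the intervals $[11N2^j,11N2^{j+1}]$ tile $(0,\infty)$. Hence
$$\sum_j2^j|\nu_j(x)-\nu_j(y)|\le\frac2{11N}\sum_i|\operatorname{gap}_i(x)-\operatorname{gap}_i(y)|\le\frac4{11}\|x-y\|.$$
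By Lemma 2(1),
$$\|H_j(x)-H_j(y)\|\le\tfrac\pi2\,2^j|\nu_j(x)-\nu_j(y)|+12\sqrt{N/k}\;2^j\|u^j(x)-u^j(y)\|.$$
Take the $\ell^2$ norm over $j$ and use (4). This shows that $H$ is $\Lambda$-Lipschitz. The upper bound follows by invariance.

**Active scales do not overlap.** Suppose $j'$ is active and $j'\ge j+L$. The gap that makes $j'$ active exceeds $32N2^j$. It contributes $2$ to $\nu_j$ and $0$ to $\nu_{j'}$. Every other gap contributes at least as much to $\nu_j$ as to $\nu_{j'}$. Thus $\nu_j\ge\nu_{j'}+2$, and by (2) the vectors $\psi_1(\nu_j)$ and $\psi_1(\nu_{j'})$ have disjoint supports.

**Lower bound for rearrangements.** Write $d_\infty(x,y)=\min_{g\in G}\|x-gy\|_\infty$. Suppose that $\operatorname{sort}(x)=\operatorname{sort}(y)$ and $d_\infty(x,y)>0$. Choose $j$ with
$$4\le2^{-j}d_\infty(x,y)<8.$$
For every $g\in G$, the vector $gy$ is a rearrangement of $x$. So each entry of $x-gy$ has the form $x_a-x_b$. By equivariance, the corresponding entry of $u^j(x)-gu^j(y)$ is $u^j(x)_a-u^j(x)_b$. Inequality (3) now has two consequences.

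- Some difference between entries of $u^j(x)$ lies in $[3,9]$. The same holds for its rearrangement $u^j(y)$.
- We have $\|u^j(x)-gu^j(y)\|_\infty\ge3$ for every $g\in G$.

By Lemma 2, the vectors $\Phi(u^j(x))$ and $\Phi(u^j(y))$ have squared norm at least $1/2$ and disjoint supports. In particular, $j$ is active. The inputs $x$ and $y$ have the same active scales and the same counters. By the previous step, no other scale contributes to the coordinates used by scale $j$, for either input. Hence
$$\|H(x)-H(y)\|\ge\|H_j(x)-H_j(y)\|\ge2^j>d_\infty(x,y)/8.$$

**Lower bound in general.** Let $y'$ be a rearrangement of $x$ that is ordered like $y$. Then $\eta:=\|y-y'\|=\|\operatorname{sort}(x)-\operatorname{sort}(y)\|$, and
$$d_\infty(x,y)\le\eta+8\|H(x)-H(y')\|\le9\Lambda\eta+8\|H(x)-H(y)\|\le13\|F_0(x)-F_0(y)\|.$$
Finally, $d_G\le\sqrt N\,d_\infty$. $\square$

### 2.3 Reducing the Dimension

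*Proof of Theorem 1.* The vector $H(x)$ has at most $S=10N^2L4^k$ nonzero entries. We name each orbit by its canonical form. Since $\|u^j(x)\|_\infty\le8N$, the indices of $H$ are then bit strings of a fixed length $B=O(N\log N)$.

We compress using DeVore's matrices [DeV07]. Choose a prime $p\in[4SB,8SB]$, and read each index as a polynomial of degree less than $B$ over $\mathbb F_p$. Send the corresponding basis vector to $p^{-1/2}$ times the indicator of the graph of this polynomial in $\mathbb F_p^2$. These unit vectors have pairwise inner products in $[0,1/(4S)]$. By Gershgorin's theorem, the resulting linear map changes the squared norm of every $2S$-sparse vector by a factor in $[1/2,3/2]$.

Let $F$ be $F_0$ with this linear map applied to $H$. By Proposition 4, its distortion is at most $\sqrt3\cdot13\sqrt{2N}\,\Lambda\le420N\sqrt{L/k}$. Its dimension is $N+p^2$.

**Complexity.** The active scales, the vectors $u^j(x)$, the weights and all supports are found exactly by rational arithmetic. We need one canonical form for each nonzero entry of $\varphi(u^j(x))$ at each active scale. The remaining operations are sums, products, square roots, sines and cosines, evaluated with $(Nb)^{O(1)}$ bits. $\square$

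**Corollary 5.** *For $0\le\delta\le1$, every $G\le S_N$ has an invariant embedding with distortion $O(N^{1-\delta/2}\sqrt{\log N})$ that is computable from generators of $G$ in time $\exp(N^{\delta+o(1)})$. For every constant $c>0$, weighted graphs have an embedding with distortion $O(n^2/\log^cn)$ that is computable in quasipolynomial time. Without a time bound, they have one with distortion $O(n\sqrt{\log n})$.*

*Proof.* Combine Theorem 1 with [Bab19], taking $k=\lceil N^\delta\rceil$, $k=\min\{N,\lceil\log^{2c+1}n\rceil\}$ and $k=N$, respectively. $\square$

## 3. Lower Bounds for Efficient Embeddings

We say that a Boolean circuit *computes* an embedding $F$ satisfying (1) if the following holds. On every integer input $x$ with $\|x\|_\infty\le N^3$, it outputs a vector in binary notation within distance $1/100$ of $F(x)$. When the group varies, the circuit also receives at most $N$ generators of $G$, and $F$ may depend on them.

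This model includes the embeddings of Section 2. It also includes every ReLU network with rational weights, at a cost polynomial in its description length.

### 3.1 Learning with Errors

Fix a dimension $\kappa\ge1$, a modulus $q\ge2$ and a width $s>0$, and set
$$m=\lceil64\kappa\ln q\rceil.$$
Let $A\in\mathbb Z_q^{m\times\kappa}$ and $t\in\mathbb Z_q^\kappa$ be uniform. Let $e\in\mathbb Z^m$ have independent entries, with $\Pr[e_i=a]$ proportional to $\exp(-\pi a^2/s^2)$. The problem $\mathrm{LWE}(\kappa,q,s)$ of Regev [Reg09] is to distinguish $(A,At+e)$ from $(A,b)$ with $b$ uniform in $\mathbb Z_q^m$. We call it *$\theta$-hard* if no randomized circuit of size $2^{\kappa^\theta}$ has advantage $2^{-\kappa^\theta}$ or more.

**Assumption A.** For every $\gamma>2$ there is $\theta>0$ such that $\mathrm{LWE}(\kappa,q,\kappa)$ is $\theta$-hard for all large $\kappa$ and all $q\in[\kappa^2,\kappa^\gamma]$.

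**Assumption B.** For all $0<\beta<\gamma$ and $0<\theta<1$, the problem $\mathrm{LWE}(\kappa,q,\kappa^\beta)$ is $\theta$-hard for all large $\kappa$ and all primes $q\in[\kappa^\gamma,2\kappa^\gamma]$.

Assumption A is the usual subexponential hardness of LWE with polynomial modulus. It is supported, for every modulus, by quantum reductions from worst-case lattice problems [Reg09, PRS17]. Assumption B is quantitatively more demanding. It says that the known attacks are essentially optimal when only $O(\kappa\log\kappa)$ samples are available. The subexponential attack on small errors in [AG11] needs far more samples.

### 3.2 From an Embedding to a Distinguisher

For $a\in\mathbb Z_q$, let $|a|$ be its distance to $q\mathbb Z$, and for $z\in\mathbb Z_q^m$ let $|z|^2=\sum_i|z_i|^2$. Put $C=A\mathbb Z_q^\kappa$ and $|z|_C=\min_{c\in C}|z-c|$.

For uniform $z$, the variables $|z_i|^2/q^2$ lie in $[0,1/4]$ and have mean at least $(q^2-1)/(12q^2)\ge1/16$. Hoeffding's inequality and a union bound over $C$ give, for every $A$,
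$$\Pr\big[\,|z|_C^2\le q^2m/32\,\big]\le q^\kappa e^{-m/32}\le q^{-\kappa}. \tag{5}$$

An *encoding* in dimension $N\ge m$ assigns to each $A$ a group $G\le S_N$ and a map $x:\mathbb Z_q^m\to\mathbb Z^N$. We require that both are computable in time $N^{O(1)}$, that $\|x(z)\|_\infty\le N^3$, and that
$$\tfrac18\sqrt q\,|z-z'|_C\le d_G(x(z),x(z'))\le\sqrt{2q}\,|z-z'|_C. \tag{6}$$

Comparing distances directly would break LWE when $D$ is small compared with $q/s$. The next proposition uses the Euclidean structure of the target to retain an advantage for much larger $D$. This gain is needed to match Theorem 1. The proof combines Fourier analysis on a quotient by a code, as in [KN06], with the dual lattice test of [AR05].

**Proposition 6.** *Fix an encoding. Suppose that a circuit of size $T$ computes an embedding with distortion $D$ for each of its groups. Then a circuit of size $(TN)^{O(1)}$ solves $\mathrm{LWE}(\kappa,q,s)$ with advantage at least*
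$$\frac1{10^4D^2}\exp\Big(-\frac{8000\,s^2D^2}{q^2}\Big).$$

*Proof.* Fix $A$, and let $\tilde f(z)$ be the output of the circuit on $x(z)$. Given $b$, the distinguisher draws a uniform $z\in\mathbb Z_q^m$ and computes
$$Y=\|\tilde f(z+b)-\tilde f(z)\|^2.$$
By (1) and (6), $Y\le D^2q^3m$. The distinguisher accepts with probability $Y/Y_0$, where $Y_0$ is a power of two in $[D^2q^3m,2D^2q^3m]$.

**Variance and increments.** Let $f(z)$ be the average of $\tilde f(z+c)$ over $c\in C$. The function $F(x(z))$ is $C$-invariant, so $f$ is within $1/100$ of it everywhere. By (1), (5) and (6),
$$\operatorname{Var}F(x(z))=\tfrac12\mathbb E\|F(x(z))-F(x(z'))\|^2\ge\frac14\cdot\frac q{64}\cdot\frac{q^2m}{32}=\frac{q^3m}{8192}.$$
Passing to $f$ changes the standard deviation by at most $1/100$. Since $q^3m\ge100$, we obtain
$$V:=\operatorname{Var}f\ge10^{-4}q^3m.$$
Also, increasing one coordinate of $z$ by $1$ changes $f$ by at most $D\sqrt{2q}+1/50\le2D\sqrt q$.

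**Fourier weights.** Write $f(z)=\sum_\xi\hat f(\xi)e^{2\pi\mathrm i\langle\xi,z\rangle/q}$. The numbers $\mu(\xi)=\|\hat f(\xi)\|^2/V$, for $\xi\ne0$, form a probability distribution. Apply Parseval's identity to the $m$ coordinate increments, and use $4\sin^2(\pi a/q)\ge16|a|^2/q^2$. This gives
$$16V\,\mathbb E_\mu\frac{|\xi|^2}{q^2}\le4mD^2q,\qquad\text{so}\qquad\mathbb E_\mu\frac{|\xi|^2}{q^2}\le\frac{2500D^2}{q^2}. \tag{7}$$

**Advantage.** Poisson summation, followed by pairing the terms $r$ and $-r$, gives for real $\tau$
$$\mathbb E\,e^{2\pi\mathrm i\tau e_1}=\frac{\sum_{r\in\mathbb Z}e^{-\pi s^2(r+\tau)^2}}{\sum_{r\in\mathbb Z}e^{-\pi s^2r^2}}\ge e^{-\pi s^2\tau^2}. \tag{8}$$
Under both distributions of $b$, each of $z$ and $z+b$ is uniform. So $\mathbb EY$ differs between them only through the term $-2\mathbb E\langle\tilde f(z+b),\tilde f(z)\rangle$.

For uniform $b$, the expected inner product is $\|\hat f(0)\|^2$. For $b=At+e$, the vector $At$ is uniform in $C$, and the expected inner product is $\mathbb E\langle f(z+e),f(z)\rangle$. By (8), Jensen's inequality and (7),
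$$\mathbb E_{\rm unif}Y-\mathbb E_{\rm LWE}Y\ge2V\,\mathbb E_\mu e^{-\pi s^2|\xi|^2/q^2}\ge2V\exp\big(-8000s^2D^2/q^2\big).$$
Divide by $Y_0$. The bound holds for every $A$, and hence on average over $A$. $\square$

### 3.3 Abelian Permutation Groups

Both of our encodings represent a residue by a shifted triangle wave $v(z)=(|a+z|)_{a\in\mathbb Z_q}$.

**Lemma 7.** *For all $z,z'\in\mathbb Z_q$,*
$$\tfrac18\sqrt q\,|z-z'|\le\|v(z)-v(z')\|\le\sqrt q\,|z-z'|.$$

*Proof.* The upper bound is the triangle inequality in each entry. For the lower bound, we may assume $z'=0$ and $0\le z\le q/2$. The difference $|a+z|-|a|$ equals $z$ for $0\le a\le q/2-z$, and it equals $z+2a\ge z/2$ for $-z/4\le a\le0$. The union of these ranges contains $0$ and has length between $q/8$ and $q/2$. It therefore contains at least $q/16$ distinct residues, and $\|v(z)-v(0)\|^2\ge qz^2/64$. $\square$

**Theorem 8.** *Under Assumption B, let $0\le\delta<1$ and $\varepsilon>0$. No family of circuits of size $\exp(N^{\delta+o(1)})$ computes embeddings with distortion $N^{1-\delta/2-\varepsilon}$ for all abelian groups $G\le S_N$.*

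*Proof.* Let $N=mq$, and let $c\in C$ act on $\{1,\dots,m\}\times\mathbb Z_q$ by $(i,a)\mapsto(i,a+c_i)$. This abelian group is generated by the columns of $A$. Set $x(z)=(v(z_1),\dots,v(z_m))$. The orbit of $x(z)$ is $\{x(z+c):c\in C\}$, so Lemma 7 gives (6).

Choose $\delta'\in(\delta,1)$ with $\delta'\le\delta+\varepsilon/2$. Set $\gamma=(1-\delta')/\delta'$, and choose $0<\beta<\min\{\gamma,\varepsilon/4\}$. Take a prime $q\in[\kappa^\gamma,2\kappa^\gamma]$ and $s=\kappa^\beta$. Then $\kappa=N^{\delta'+o(1)}$ and $q=N^{1-\delta'+o(1)}$. With $D=N^{1-\delta/2-\varepsilon}$,
$$s^2D^2/q^2\le N^{2\beta+2\delta'-\delta-2\varepsilon+o(1)}\le N^{\delta'-\varepsilon+o(1)}.$$
Fix $\theta<1$ with $\theta\delta'>\max\{\delta,\delta'-\varepsilon\}$. If the circuits existed, then for large $\kappa$ Proposition 6 would give a distinguisher whose size and inverse advantage are both below $2^{\kappa^\theta}$. This contradicts Assumption B. $\square$

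### 3.4 Weighted Graphs

For graphs the group is fixed, so the code $C$ must be stored in the input. We use gadgets in the style of Cai, Fürer and Immerman [CFI92], which were applied to robust graph isomorphism in [OWWZ14].

Spending $q$ vertices on each triangle wave would give only the exponent $1$. To reach the exponent $2$, we write $q=q_1q_2$ with coprime factors and store the wave on the edges of a complete bipartite graph with $q_1+q_2$ vertices.

**Theorem 9.** *Under Assumption A, let $\varepsilon>0$. No family of circuits of size $\exp(n^{o(1)})$ can do either of the following:*

1. *compute an embedding of weighted graphs on $n$ vertices with distortion $n^{2-\varepsilon}$;*
2. *given two such graphs with integer weights of $O(\log n)$ bits, output a number between their orbit distance $d$ and $n^{2-\varepsilon}d$.*

*Proof.* Fix an integer $J\ge3$ with $\varepsilon(J+1)>3$. For large $\kappa$, choose $2J$ distinct primes in $[\kappa,2\kappa]$. Let $q_1$ be the product of $J$ of them and $q_2$ the product of the rest. Set $q=q_1q_2$ and $s=\kappa$.

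**The skeleton.** We build a weighted graph $\Sigma$ from disjoint vertex classes. Different classes have different diagonal entries, taken from $\{1,\dots,n\}$. An *arrow* is a function $\phi$ from one class to another, represented by edges $\{\alpha,\phi(\alpha)\}$. These edges have weight $1$ unless stated otherwise. For each prime $\ell\mid q$, add the following classes.

- For $1\le a\le\kappa$, add two copies $U_a,U_a'$ of $\mathbb Z_\ell$. Join them by the arrow $\alpha\mapsto\alpha$, and by the arrow $\alpha\mapsto\alpha+1$ with weight $2$.
- For $1\le i\le m$ and $0\le a\le\kappa$, add a copy $Z_{i,a}$ of $\mathbb Z_\ell$. Each vertex of $Z_{i,0}$ gets a diagonal entry of its own.
- For $1\le i\le m$ and $1\le a\le\kappa$, add a copy $W_{i,a}$ of $\mathbb Z_\ell^2$. It has three arrows, sending $(\alpha,\alpha')$ to $\alpha\in Z_{i,a-1}$, to $\alpha'\in U_a$, and to $\alpha+A_{ia}\alpha'\in Z_{i,a}$.

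Finally, for each $i$, add classes $X_i=\mathbb Z_{q_1}$ and $X_i'=\mathbb Z_{q_2}$. For every prime $\ell$ dividing its modulus, each of these has an arrow to the class $Z_{i,\kappa}$ of that prime, given by reduction modulo $\ell$. The number of vertices does not depend on $A$, and
$$n=m(q_1+q_2)+O(m\kappa^3)=\kappa^{J+1+o(1)},\qquad q=\kappa^{2J+o(1)}. \tag{9}$$

**Automorphisms.** An automorphism of $\Sigma$ preserves every class and commutes with every arrow. Fix $\ell$. The two arrows from $U_a$ to $U_a'$ force the automorphism to translate both classes by some $t_a\in\mathbb Z_\ell$. It also fixes $Z_{i,0}$ pointwise.

If it translates $Z_{i,a-1}$ by $\tau$, then it translates $W_{i,a}$ by $(\tau,t_a)$. The third arrow is surjective, so it translates $Z_{i,a}$ by $\tau+A_{ia}t_a$. By induction, it translates $Z_{i,\kappa}$ by $\sum_aA_{ia}t_a$.

By the Chinese remainder theorem, there is $t\in\mathbb Z_q^\kappa$ such that $X_i$ and $X_i'$ are translated by the residues of $(At)_i$. Conversely, these formulas define an automorphism for every $t\in\mathbb Z_q^\kappa$.

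**The encoding.** Identify $X_i\times X_i'$ with $\mathbb Z_q$. Let $E(z)$ be the symmetric matrix that carries $v(z_i)$ on this block and on its transpose, for each $i$, and is zero elsewhere. Set
$$x(z)=nq\,\Sigma+E(z).$$
Since $q\le n^2$, its entries are at most $N^3=n^6$.

If a vertex permutation $g$ does not preserve $\Sigma$, then some entry of $x(z)-gx(z')$ has absolute value at least $nq-q/2$. The identity permutation gives distance at most $nq/2$. So the orbit distance is attained at an automorphism of $\Sigma$, and it equals $\min_{c\in C}\|E(z)-E(z'+c)\|$. Lemma 7 now gives (6).

**Embeddings.** Let $D=n^{2-\varepsilon}$. By (9),
$$sD/q=\kappa^{3-\varepsilon(J+1)+o(1)}\to0.$$
Proposition 6 evaluates $F$ only on the symmetric matrices $x(z)$. It therefore gives a distinguisher of size $\exp(\kappa^{o(1)})$ with advantage $\kappa^{-O(1)}$. This contradicts Assumption A.

**Distances.** Expanding (8) at $\tau=0$ gives $\mathbb Ee_1^2\le s^2/(2\pi)$. If $b=At+e$, then by (6) and Markov's inequality, the distance from $x(b)$ to $x(0)$ is at most $s\sqrt{2qm}$ with probability at least $5/6$. If $b$ is uniform, then by (5) and (6), it is at least $\frac18\sqrt{q^3m/32}$ with probability at least $1-q^{-\kappa}$.

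The ratio of these bounds is $q/(64s)$, which exceeds $D$ for large $\kappa$. An approximation within the factor $D$ would thus give constant advantage, again contradicting Assumption A. $\square$

*Remark.* The advantages in this proof are at least inverse polynomial. So, to rule out polynomial-size circuits, it suffices to assume that the same LWE problems are hard for polynomial-size circuits.

## 4. Conclusions

Under Assumption A, Corollary 5 and Theorem 9 show that the optimal distortion of quasipolynomial-time embeddings of weighted graphs is $n^{2\pm o(1)}$. Embeddings with distortion $O(n\sqrt{\log n})$ exist, so the cost of evaluation accounts for a factor of at least $n^{1-o(1)}$, whatever the architecture. Under Assumption B, Corollary 5 and Theorem 8 give the optimal exponent $1-\delta/2$ for general permutation groups in time $\exp(N^{\delta+o(1)})$.

We have not determined the logarithmic factors, or the exact exponent for graphs in time $\exp(n^\delta)$ with fixed $\delta>0$. The lower bounds concern worst-case inputs, and restricted families of graphs may admit much better efficient embeddings.

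## Appendix A: Projections onto the Permutohedron

*Proof of Lemma 3.* Equivariance and the bound on $\|\Pi_tx\|_\infty$ follow from the definition of $K$. For the remaining claims we use the known reduction to isotonic regression (see [BTBD20]), and include its proof.

**Description of the projection.** Let $x$ be sorted. Let $y$ be the projection of $x-t\rho$ onto the cone $\{y_1\le\dots\le y_N\}$. The pool-adjacent-violators algorithm computes $y$ in polynomial time. Put $p=x-y$. A sorted vector $y$ is this projection exactly when
$$p-t\rho=\sum_{i=1}^{N-1}\lambda_i(e_i-e_{i+1}),\qquad\lambda_i\ge0,\qquad\lambda_i(y_{i+1}-y_i)=0. \tag{10}$$

Set $\lambda_0=\lambda_N=0$. If $y_{i+1}=y_i$, then $p_{i+1}-p_i=x_{i+1}-x_i$. Otherwise $\lambda_i=0$, and $p_{i+1}-p_i=t+\lambda_{i-1}+\lambda_{i+1}\ge t$. Thus $p$ is sorted, and for $a<b$,
$$\min\{x_b-x_a,t\}\le p_b-p_a\le x_b-x_a.$$
The upper bound holds because $y$ is sorted.

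By (10), the partial sums of $p$ are at least those of $t\rho$, and the totals agree. Hence $p$ is majorized by $t\rho$, which means that $p\in tK$. For every $p'\in tK$, the rearrangement inequality and (10) give $\langle y,p'\rangle\le\langle y,t\rho\rangle=\langle y,p\rangle$. Therefore $p=\Pi_tx$. This proves part 1.

**Semigroup property.** Write $P_t=\mathrm{Id}-\Pi_t$. For sorted $x$, let $y=P_tx$ and $y'=P_{t'}y$, with multipliers $\lambda$ and $\lambda'$ in (10). Suppose $y'_{i+1}>y'_i$. Then $\lambda_i'=0$. Since $y-y'$ is sorted, we also have $y_{i+1}>y_i$, and so $\lambda_i=0$. Thus $y'$ and $\lambda+\lambda'$ satisfy (10) for $x$ and $t+t'$. By equivariance, $P_{t+t'}=P_{t'}P_t$ on all of $\mathbb R^N$.

**Summation.** It follows that $R_j=\Pi_{t_{j+1}-t_j}\circ P_{t_j}$. Every projection $\Pi$ onto a closed convex set satisfies
$$\|\Pi u-\Pi u'\|^2+\|(u-\Pi u)-(u'-\Pi u')\|^2\le\|u-u'\|^2.$$
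For arbitrary $x,y$, taking $u=P_{t_j}x$ and $u'=P_{t_j}y$ gives
$$\|R_jx-R_jy\|^2\le\|P_{t_j}x-P_{t_j}y\|^2-\|P_{t_{j+1}}x-P_{t_{j+1}}y\|^2.$$
The sum over $j$ telescopes, and each $P_t$ is $1$-Lipschitz. This proves part 2. $\square$
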